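\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Ent}{Ent}

\title{Sharp large deviation bounds for skew Howe duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew Howe duality defines a probability measure $\mu$ on the partitions in an $n\times k$ rectangle, depending on $n+k$ positive parameters. For all values of the parameters and every such partition $\lambda$, we prove
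\[
e^{-I(\lambda)-C(n+k)}\le\mu(\lambda)\le e^{-I(\lambda)}.
\]
Here $C$ is an absolute constant, and $I$ is a convex functional of the profile, given by a variational formula, that vanishes only at the limit shape. The upper bound has no error term, and the order $n+k$ in the lower bound is optimal. Both bounds come from a two-sided inequality comparing a Schur polynomial with the one obtained by doubling its diagram and its variables.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A limit shape theorem says where a random partition is likely to be. The proofs of Vershik--Kerov and Logan--Shepp for the Plancherel measure give more: they estimate the probability of every partition by a functional of its profile. See~\cite[Ch.~1]{Romik} for an account.

Betea, Nazarov and Scrimshaw~\cite[Thm.~1.1]{BNS} found the limit shape for skew Howe duality when the parameters are sampled from two smooth functions. With Nikitin~\cite{BNNS}, they proved uniform convergence in probability for piecewise $C^1$ functions. In this paper we strengthen this law of large numbers to an estimate for the probability of each partition. The estimate holds at every finite size and for arbitrary positive parameters, and its error has the best possible order.

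\paragraph{Combinatorial description.}
Let $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_k)$ be positive, and put $N=n+k$. (A parameter equal to zero can simply be deleted.) The decomposition of $\bigwedge(\CC^n\boxtimes\CC^k)$ under $\GL_n\times\GL_k$~\cite{Howe} shows that
\begin{equation}\label{eq:measure}
\mu_{n,k}(\lambda|X,Y)=\frac{s_\lambda(X)\,s_{\lambda'}(Y)}{\prod_{i,j}(1+x_iy_j)}
\end{equation}
is a probability measure on the partitions with at most $n$ rows and $k$ columns. There are at most $2^N$ of them.

A \emph{profile} in the $n\times k$ rectangle is a $1$-Lipschitz function $\omega$ on $\RR$ equal to $|t|$ outside $[-n,k]$. The profile $\omega_\lambda$ of $\lambda$ in Russian notation has slope $-1$ on the intervals $[\lambda_i-i,\lambda_i-i+1]$ and slope $1$ elsewhere. Conjugation of partitions becomes $\check\omega(t)=\omega(-t)$.

The continuous analogue of a semistandard tableau of shape $\omega$ is an \emph{admissible surface}. This is a Lipschitz function $w$ on $[0,n]\times\RR$ with $w(0,t)=|t|$ and $w(n,t)=\omega(t)$, such that
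\[
\rho_1=\tfrac12(1-\partial_tw),\qquad \rho_2=\tfrac12\partial_sw,\qquad \rho_3=1-\rho_1-\rho_2
\]
are nonnegative almost everywhere. With the Lobachevsky function $\mathsf L(\theta)=-\int_0^\theta\ln(2\sin\tau)\,d\tau$, its entropy is
\[
\Ent(w)=\frac1\pi\iint\bigl(\mathsf L(\pi\rho_1)+\mathsf L(\pi\rho_2)+\mathsf L(\pi\rho_3)\bigr)\,ds\,dt .
\]
For positive measurable functions $f$ on $[0,n]$ and $g$ on $[0,k]$ with bounded logarithms, set
\begin{align}
\Phi(\omega,f)&=\sup_{w\text{ admissible}}\Bigl(\Ent(w)+\iint\rho_2(s,t)\ln f(s)\,ds\,dt\Bigr),\label{eq:Phi}\\
I(\omega|f,g)&=\int_0^n\!\!\int_0^k\ln\bigl(1+f(s)g(s')\bigr)\,ds'\,ds-\Phi(\omega,f)-\Phi(\check\omega,g).\label{eq:I}
\end{align}
These definitions also make sense for real $n,k>0$. We identify $X$ with the step function $s\mapsto x_{\lceil s\rceil}$, and likewise for $Y$.

\paragraph{Main results.}
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

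\begin{thm}\label{thm:main}
For all $n,k\ge1$, all positive $X,Y$ and every partition $\lambda$ in the $n\times k$ rectangle,
\begin{equation}\label{eq:main}
e^{-I(\omega_\lambda|X,Y)-CN}\le\mu_{n,k}(\lambda|X,Y)\le e^{-I(\omega_\lambda|X,Y)}.
\end{equation}
The upper bound is an equality for $\lambda=\emptyset$. The lower bound fails in general if $C<0.09$.
\end{thm}

The functional $I$ singles out the limit shape.

\begin{thm}\label{thm:rate}
For positive $X,Y$, the functional $I(\cdot|X,Y)$ is convex on the profiles in the $n\times k$ rectangle. It has exactly one zero $\Omega_{X,Y}$, and
\[
I(\omega|X,Y)\ge\frac{\|\omega-\Omega_{X,Y}\|_\infty^4}{64nk}.
\]
\end{thm}

\begin{cor}\label{cor:main}
Let $\lambda$ be sampled from~\eqref{eq:measure} with positive $X,Y$.
\begin{enumerate}
\item For every nonempty set $\mathcal A$ of partitions in the rectangle,
\[
-CN\le\ln\PP(\lambda\in\mathcal A)+\min_{\nu\in\mathcal A}I(\omega_\nu|X,Y)\le N\ln2 .
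\]
In particular, $\PP(\|\omega_\lambda-\Omega_{X,Y}\|_\infty\ge\varepsilon N)\le2^Ne^{-\varepsilon^4N^2/16}$ for all $\varepsilon>0$.
\item Suppose that $x_i=f(i/n)$ and $y_j=g(j/k)$, where $f,g>0$ and $\ln f,\ln g$ have total variation at most $V$ on $[0,1]$. Put $c=k/n$ and $\bar\omega_\nu(t)=\omega_\nu(nt)/n$. Then every partition $\nu$ in the rectangle satisfies
\[
\Bigl|\ln\mu_{n,k}(\nu|X,Y)+n^2I\bigl(\bar\omega_\nu\,\big|\,f,g(\cdot/c)\bigr)\Bigr|\le(C+4V)N .
\]
\end{enumerate}
\end{cor}

Under the hypotheses of~\cite{BNS,BNNS}, part~1 forces $\Omega_{X,Y}(nt)/n$ to converge to the explicit curve $\Omega(t)$ found there. Part~1 also determines $\ln\PP(\lambda\in\mathcal A)$ up to a factor $1+o(1)$ whenever this logarithm is much larger than $N$ in absolute value. It therefore covers deviations at all speeds between $N$ and $nk$, for any aspect ratio of the rectangle.

Theorem~\ref{thm:main} rests on an inequality for Schur polynomials. Let $\lambda^{[m]}$ be obtained from $\lambda$ by replacing each box with an $m\times m$ square. Let $X^{[m]}$ be obtained from $X$ by repeating each variable $m$ times.

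\begin{thm}[Doubling inequality]\label{thm:double}
For all positive $X=(x_1,\dots,x_n)$ and every partition $\lambda$ with at most $n$ rows,
\[
s_\lambda(X)^4\le s_{\lambda^{[2]}}(X^{[2]})\le e^{C(n+\lambda_1)}\,s_\lambda(X)^4 .
\]
\end{thm}

\paragraph{Earlier work and method.}
For constant parameters and for principal specializations, the measure~\eqref{eq:measure} is given by a product formula, and the classical variational method applies; see~\cite{NPS} and~\cite[\S6.1]{BNNS}. There is no such formula for general parameters.

The leading order of $\ln s_\lambda(X)$ is nevertheless known for convergent sequences of suitably bounded data. It follows from the theorem of Guionnet and Zeitouni~\cite{GZ} on spherical integrals, as used in~\cite{GM,BGH}. It also follows from the variational principle of Cohn, Kenyon and Propp~\cite{CKP}, which is where~\eqref{eq:Phi} comes from. See~\cite{MM} for the numerical evaluation of the limit of spherical integrals. These limit theorems have an error $o(n^2)$, and we claim no novelty for the functional $I$ or for asymptotics at that precision. Our contributions are the exact upper bound and the error of optimal order, both uniform in all the data.

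Following Matytsin~\cite{Mat} (see also~\cite{Menon}), we read the eigenvalue equation for $s_\lambda$ as a Hamilton--Jacobi equation for its logarithm. We observe that the doubled polynomial satisfies the same equation, second-order term included, up to one defect. The defect is a sum of covariances in a random Gelfand--Tsetlin pattern. Its sign gives the upper bound in~\eqref{eq:main}, and an estimate of its integral along a diffusion gives the lower bound.

\paragraph{Connections to last passage percolation.}
Take an $n\times k$ matrix of independent Bernoulli variables with means $x_iy_j/(1+x_iy_j)$. Its shape under the dual RSK correspondence has law~\eqref{eq:measure}, and $\lambda_1$ is the last passage time $G$ of~\cite{BNS}. Hence Corollary~\ref{cor:main} gives, for all positive parameters and all $r\ge0$,
\[
\Bigl|\ln\PP(G\le r)+\min_{\lambda_1\le r}I(\omega_\lambda|X,Y)\Bigr|\le CN .
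\]

\section{Gelfand--Tsetlin patterns and finite-size correlations}\label{sec:GT}

A \emph{pattern} of depth $d$ is an array of rows $z^{(m)}\in\RR^m$, $1\le m\le d$, with
\[
z^{(m)}_{j+1}\le z^{(m-1)}_j\le z^{(m)}_j .
\]
Its weights are $\wt_m=|z^{(m)}|-|z^{(m-1)}|$, where $|\cdot|$ is the sum of the entries and $|z^{(0)}|=0$. The Schur polynomial $s_\lambda(e^{\xi_1},\dots,e^{\xi_d})$ is the sum of $\exp\sum_m\xi_m\wt_m$ over the integer patterns with top row $z^{(d)}=\lambda$. In particular, $\ln s_\lambda(e^\xi)$ is a smooth symmetric convex function of $\xi$ with bounded gradient.

\begin{lem}\label{lem:neg}
For $\alpha\ne\beta$ we have $\partial_\alpha\partial_\beta\ln s_\lambda(e^\xi)\le0$.
\end{lem}

\begin{proof}
By symmetry we may take $(\alpha,\beta)=(1,d)$. The derivative then equals $\Cov(\wt_1,\wt_d)=-\Cov(z^{(1)}_1,|z^{(d-1)}|)$ for a random integer pattern. These patterns form a distributive lattice, and the weight is the exponential of a linear function. The FKG inequality~\cite{FKG} applies.
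\end{proof}

For estimates in the other direction we use real patterns. Integration over those with top row $\ell=(\ell_1>\dots>\ell_d)$ gives
\begin{equation}\label{eq:Z}
Z(\ell,\xi):=\int\exp\Bigl(\sum_m\xi_m\wt_m\Bigr)dz=\frac{\det[e^{\ell_i\xi_j}]}{\prod_{i<j}(\xi_i-\xi_j)},
\end{equation}
as one sees by induction on $d$. The normalized integrand defines a random pattern. We write $\nu=z^{(d-1)}$ for the row below the top. Since $Z$ is symmetric in $\xi$, the law of $\nu$ does not depend on the order of $\xi_1,\dots,\xi_{d-1}$.

The density of the pattern is log-supermodular, and $\ell$ enters only through the box $\prod_r[\ell_{r+1},\ell_r]$ in which $\nu$ lies. The continuous FKG and Holley inequalities~\cite{KR} therefore give two facts.
\begin{itemize}
\item[(F)] Increasing functions of the pattern have nonnegative covariance.
\item[(H)] If endpoints of the box for $\nu$ are raised, the pattern increases stochastically.
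\end{itemize}

\begin{lem}\label{lem:var}
Let $1\le r\le d-1$ and $J\subseteq\{1,\dots,d-1\}$. If $\#J=d-r$ and $\xi_j<\xi_d$ for all $j\in J$, then
\[
\Var(\nu_r+\dots+\nu_{d-1})\le\sum_{j\in J}(\xi_d-\xi_j)^{-2}.
\]
If instead $\#J=r$ and $\xi_j>\xi_d$ for all $j\in J$, the same bound holds for $\Var(\nu_1+\dots+\nu_r)$.
\end{lem}

\begin{proof}
The second claim follows from the first by reversing each row and changing the signs of $z$ and $\xi$. For the first, reorder the variables so that $J=\{r,\dots,d-1\}$. Put $q=d-r$ and $\theta_m=\xi_d-\xi_{r-1+m}>0$ for $1\le m\le q$.

The entries $T^{(m)}_j=z^{(r-1+m)}_{r-1+j}$, $1\le j\le m\le q$, form a pattern of depth $q$. With $B=(\ell_{r+1},\dots,\ell_d)$, its top row satisfies
\begin{equation}\label{eq:strip}
T^{(q)}_1\ge B_1\ge T^{(q)}_2\ge\dots\ge T^{(q)}_q\ge B_q .
\end{equation}
Let $z'$ denote the remaining random entries. The only further constraints involving $T$ are upper bounds on the entries $T^{(m)}_1$, by $\ell_r$ or by entries of $z'$. The density is proportional to $\exp(-\sum_m\theta_m\wt_m(T))$ times the exponential of a linear function of $z'$.

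We change variables by row insertion, written with the local rules of~\cite{Fomin}. Given a pattern $U$ with top row $B$ and a vector $E\in[0,\infty)^q$, define successively for $m=1,\dots,q$
\begin{align*}
T^{(m)}_1&=\max\bigl(T^{(m-1)}_1,U^{(m)}_1\bigr)+E_m,\\
T^{(m)}_j&=\max\bigl(T^{(m-1)}_j,U^{(m)}_j\bigr)+\min\bigl(T^{(m-1)}_{j-1},U^{(m)}_{j-1}\bigr)-U^{(m-1)}_{j-1}\quad(2\le j\le m),
\end{align*}
where $T^{(m-1)}_m=-\infty$. Step $m$ replaces $(U^{(m-1)},E_m)$ by $T^{(m)}$. It translates a half-line and reflects each interval allowed by interlacing. Hence $(U,E)\mapsto T$ is a volume-preserving bijection onto the patterns satisfying~\eqref{eq:strip}. Moreover $\wt_m(T)=\wt_m(U)+E_m$, so that
\[
\nu_r+\dots+\nu_{d-1}=|B|+|E| .
\]

Each $T^{(m)}_1$ is convex in $(U,E)$ and nondecreasing in $E$. The allowed triples $(z',U,E)$ therefore form a convex set that is stable under decreasing $E$ within $[0,\infty)^q$. By Pr\'ekopa's theorem on log-concave marginals, $E$ has density $\exp(-\sum_m\theta_mE_m-W(E))$, where $W$ is convex, nondecreasing in each coordinate, and possibly $+\infty$.

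We now pass to the coordinates $\zeta_m=\ln E_m$; such changes of variables are familiar for log-concave measures on an orthant, see~\cite{Klartag}. The potential of $\zeta$ is
\[
\sum_m\bigl(\theta_me^{\zeta_m}-\zeta_m\bigr)+W(e^{\zeta_1},\dots,e^{\zeta_q}).
\]
The last term is convex, so the Hessian is at least $H=\operatorname{diag}(\theta_mE_m)$. The Brascamp--Lieb inequality~\cite{BL} states that $\Var F\le\EE\langle H^{-1}\nabla F,\nabla F\rangle$; it extends to a nonsmooth convex last term by approximation. For $F=|E|$ it gives
\[
\Var|E|\le\sum_m\theta_m^{-1}\,\EE E_m .
\]
Given the other coordinates, $E_m$ has an exponential density of rate $\theta_m$ multiplied by a nonincreasing function. Thus $\EE E_m\le\theta_m^{-1}$, which proves the lemma.
\end{proof}

Fix $\lambda$ with at most $n$ rows. For $a\in\RR^n$ put $a^{[2]}=(a_1,a_1,\dots,a_n,a_n)$. The defect mentioned in the introduction is
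\begin{equation}\label{eq:S}
S(a)=-\sum_{i=1}^n\partial_{2i-1}\partial_{2i}\ln s_{\lambda^{[2]}}(e^\xi)\Big|_{\xi=a^{[2]}} .
\end{equation}
Let $d=2n$, $\ell_r=\lambda^{[2]}_r+d-r$ and $b_r=\ell_r-\ell_{r+1}$. Then $b_r\ge1$, with equality for odd $r$, and
\begin{equation}\label{eq:sumb}
\sum_{r=1}^{2n-1}b_r\le2(n+\lambda_1).
\end{equation}
For $a_1>\dots>a_n$ and $1\le l<n$, define nonnegative numbers $\Lambda_i$ and $\Lambda_{i,l}$ by
\[
\Lambda_i^2=\sum_{j\ne i}(a_i-a_j)^{-2},\qquad
\Lambda_{i,l}^2=\begin{cases}\sum_{j>l}(a_i-a_j)^{-2}&\text{if }i\le l,\\[2pt] \sum_{j\le l}(a_i-a_j)^{-2}&\text{if }i>l.\end{cases}
\]

\begin{prop}\label{prop:S}
For $a_1>\dots>a_n$ we have $0\le S\le\sum_{r=1}^{2n-1}S_r$, for functions $S_r$ satisfying $0\le S_r\le b_r^2$. For $r=2l$ and every integer $M\ge1$, they also satisfy
\begin{equation}\label{eq:Sr}
S_r\le C\sum_{i=l-M+1}^{l+M}(1+\Lambda_i^2)+2b_r\bigl(\Lambda_{l-M,l}+\Lambda_{l+M+1,l}\bigr),
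\end{equation}
where terms whose first index is outside $\{1,\dots,n\}$ are omitted.
\end{prop}

\begin{proof}
Lemma~\ref{lem:neg} gives $S\ge0$. For each $i$, order the entries of $a^{[2]}$ so that $\xi_1=\xi_d=a_i$. A subscript $i$ will refer to the resulting random real pattern with top row $\ell$, and $\sd$ denotes standard deviation.

By~\eqref{eq:Z} and the Weyl character formula,
\[
s_{\lambda^{[2]}}(e^\xi)=Z(\ell,\xi)\prod_{\alpha<\beta}\frac{\xi_\alpha-\xi_\beta}{e^{\xi_\alpha}-e^{\xi_\beta}} .
\]
Hence the contribution of the index $i$ to~\eqref{eq:S} is
\[
-\Cov_i(\wt_1,\wt_d)-\frac1{12}=\sum_{r=1}^{d-1}K_{i,r}-\frac1{12},\qquad K_{i,r}:=\Cov_i(\wt_1,\nu_r).
\]
Each $K_{i,r}$ is nonnegative by (F). We take $S_r=\sum_iK_{i,r}$.

\emph{A sum rule.}
Let $P_i(\ell)=\EE_i\wt_1$, viewed as a function of the top row. It is the derivative of $\ln Z(\ell,\cdot)$ at $a^{[2]}$ with respect to either copy of $a_i$. The weights sum to $|\ell|$, so $2\sum_iP_i(\ell)=|\ell|$. By (H), $P_i$ is nondecreasing in $\ell$.

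Let $P_i^+$ be the limit of $P_i$ as $\ell_{r+1}$ is raised to $\ell_r$. Let $P_i^-$ be its limit as $\ell_r$ is lowered to $\ell_{r+1}$. Then
\begin{equation}\label{eq:sumrule}
\delta_{i,r}:=P_i^+-P_i^-\ge0,\qquad\sum_{i=1}^n\delta_{i,r}=b_r .
\end{equation}
Let $\ell_{r+1}<y<\ell_r$. By (H), the pattern conditioned on $\nu_r>y$ lies stochastically below the pattern with $\ell_{r+1}$ replaced by $y$. Thus $\EE_i[\wt_1\mid\nu_r>y]\le P_i^+$. In the same way $\EE_i[\wt_1\mid\nu_r<y]\ge P_i^-$. It follows that
\begin{equation}\label{eq:K}
\begin{split}
K_{i,r}&=\int\Cov_i(\wt_1,\mathbf 1_{\nu_r>y})\,dy\\
&\le\delta_{i,r}\int\PP_i(\nu_r>y)\,\PP_i(\nu_r<y)\,dy\le\delta_{i,r}\,\sd_i(\nu_r).
\end{split}
\end{equation}
The last step holds because the integral is half the mean distance between two independent copies of $\nu_r$. Since $\sd_i(\nu_r)\le b_r$, equations~\eqref{eq:sumrule} and~\eqref{eq:K} give $S_r\le b_r^2$.

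\emph{Decay away from $l$.}
Let $r=2l$. Apply Lemma~\ref{lem:var} with $J$ indexing both copies of each $a_j$ that occurs in the sum defining $\Lambda_{i,l}$. It gives
\[
\sd_i(\nu_{2l}+\dots+\nu_{d-1})\le\sqrt2\,\Lambda_{i,l}\quad(i\le l),\qquad
\sd_i(\nu_1+\dots+\nu_{2l})\le\sqrt2\,\Lambda_{i,l}\quad(i>l).
\]
By (F), $\sd_i(\nu_{2l})\le\sqrt2\,\Lambda_{i,l}$ in both cases. The number $\Lambda_{i,l}$ decreases as $i$ moves away from $l+\frac12$ on either side. So by~\eqref{eq:sumrule} and~\eqref{eq:K}, the indices $i\le l-M$ and $i>l+M$ contribute at most the second term of~\eqref{eq:Sr}.

For the remaining indices, split $|\nu|$ into the entries before $\nu_{2i-1}$, that entry, and the entries after it. The two bounds just displayed and $b_{2i-1}=1$ give $\sd_i(|\nu|)\le1+2\Lambda_i$. Since $Z$ is symmetric and $\xi_1=\xi_d$, we have $\sd_i(\wt_1)=\sd_i(\wt_d)=\sd_i(|\nu|)$. Cauchy--Schwarz and (F) now give $K_{i,r}\le(1+2\Lambda_i)^2$. This accounts for the first term of~\eqref{eq:Sr}.
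\end{proof}

\section{The doubling inequality}\label{sec:double}

Put
\[
u(a)=\ln s_\lambda(e^a),\qquad v(a)=\tfrac14\ln s_{\lambda^{[2]}}\bigl(e^{a^{[2]}}\bigr),\qquad D=v-u .
\]
Theorem~\ref{thm:double} asserts that $0\le D\le C(n+\lambda_1)$. By symmetry and continuity it suffices to prove this in the chamber $a_1>\dots>a_n$. There we define
\[
\mathcal V(a)=\prod_{i<j}2\sinh\frac{a_i-a_j}2,\qquad
h_i=\partial_i\ln\mathcal V=\sum_{j\ne i}\phi(a_i-a_j),\qquad\phi(s)=\frac12\coth\frac s2 .
\]

\begin{lem}\label{lem:pde}
In the chamber,
\begin{gather}
\tfrac12\Delta D+\bigl(h+\tfrac12\nabla(u+v)\bigr)\cdot\nabla D=-\tfrac38S,\label{eq:pde}\\
|D(a)|\le2\sum_{i<j}(a_i-a_j)^{-2}.\label{eq:far}
\end{gather}
\end{lem}

\begin{proof}
Let $\varrho_i=(n+1)/2-i$. Both $\mathcal V=\det[e^{\varrho_ia_j}]$ and $\mathcal Ve^u=\det[e^{(\lambda_i+\varrho_i)a_j}]$ are eigenfunctions of the Laplacian. Therefore
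\begin{equation}\label{eq:HJ}
\Delta u+\|\nabla u\|^2+\sum_{i<j}\coth\frac{a_i-a_j}2\,(\partial_iu-\partial_ju)=\kappa,
\end{equation}
where $\kappa=\sum_i\lambda_i(\lambda_i+n+1-2i)$. The third term equals $2h\cdot\nabla u$.

The function $\tilde u(\xi)=\ln s_{\lambda^{[2]}}(e^\xi)$ satisfies the same equation in $2n$ variables, with right side $8\kappa$. Let $\xi\to a^{[2]}$, and write $\alpha=2i-1$ and $\beta=2i$. In the limit
\[
\partial_\alpha\tilde u=\partial_\beta\tilde u=2\partial_iv,\qquad
\partial_\alpha^2\tilde u+\partial_\alpha\partial_\beta\tilde u=2\partial_i^2v .
\]
The squared gradient becomes $8\|\nabla v\|^2$. The $\coth$ terms joining different pairs become $16\,h\cdot\nabla v$. The pair $(\alpha,\beta)$ contributes two second derivatives and one $\coth$ term, with total
\[
2\partial_\alpha^2\tilde u+2\bigl(\partial_\alpha^2\tilde u-\partial_\alpha\partial_\beta\tilde u\bigr)=8\partial_i^2v-6\partial_\alpha\partial_\beta\tilde u .
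\]
Dividing by $8$, we obtain $\Delta v+\|\nabla v\|^2+2h\cdot\nabla v=\kappa-\frac34S$. Subtracting~\eqref{eq:HJ} proves~\eqref{eq:pde}.

Let $R(a)=-\sum_{i<j}\ln(1-e^{a_j-a_i})$. The irreducible module of highest weight $\lambda$ is a quotient of the Verma module. Comparing characters gives $0\le u-\lambda\cdot a\le R$. Likewise, the irreducible module of highest weight $\lambda^{[2]}$ is a quotient of the parabolic Verma module induced from a one-dimensional representation of $(\GL_2)^n$. The character of the latter at $e^{a^{[2]}}$ is $e^{4\lambda\cdot a+4R}$, so $0\le v-\lambda\cdot a\le R$. Hence $|D|\le R$. Now~\eqref{eq:far} follows from $-\ln(1-e^{-s})\le(e^s-1)^{-1}\le2s^{-2}$.
\end{proof}

We solve~\eqref{eq:pde} with the diffusion
\begin{equation}\label{eq:sde}
da(t)=d\mathsf B(t)+\bigl(h+\tfrac12\nabla(u+v)\bigr)(a(t))\,dt,\qquad a(0)=a,
\end{equation}
where $\mathsf B$ is a standard Brownian motion in $\RR^n$. The drift differs by a bounded smooth function from the drift $\sum_{j\ne i}(a_i-a_j)^{-1}$ of Dyson Brownian motion. By~\cite[\S4.3]{AGZ} and Girsanov's theorem, the solution stays in the chamber for all time. Since $\nabla D$ is bounded, It\^o's formula gives
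\begin{equation}\label{eq:ito}
D(a)=\EE D(a(\tau))+\frac38\int_0^\tau\EE S(a(t))\,dt\qquad(\tau>0).
\end{equation}
The next lemma shows that the spacings at time $t\le1$ are at least of order $t$, wherever the process starts.

\begin{lem}\label{lem:gaps}
For every starting point in the chamber, all $i\ne j$ and all $t>0$,
\[
\EE\bigl(a_i(t)-a_j(t)\bigr)^{-2}\le\frac{C(1+t)}{t^2(i-j)^2}.
\]
\end{lem}

\begin{proof}
By convexity of $s^{-2}$, it suffices to treat a single gap $\gamma_i=a_i-a_{i+1}$.

\emph{Comparison.}
We use a coupling like the usual one for Dyson Brownian motion~\cite[\S4.3]{AGZ}, applied to gaps. Let $d_j$ be the distance from $a_j$ to the nearer of $a_i$ and $a_{i+1}$. Then
\[
h_i-h_{i+1}=H_i(\gamma):=2\phi(\gamma_i)-\sum_{j\ne i,i+1}\bigl(\phi(d_j)-\phi(d_j+\gamma_i)\bigr).
\]
The function $\phi$ is decreasing and convex on $(0,\infty)$. So each summand is positive, and $\partial H_i/\partial\gamma_l\ge0$ for $l\ne i$. Also $\partial_i(u+v)\ge\partial_{i+1}(u+v)$ in the chamber, because $u+v$ is symmetric and convex. Hence the drift of $\gamma_i$ is at least $H_i(\gamma)$.

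Take $p\ge n$ and $0\le q\le p-n$. Let $\eta(t)$ solve the $p$-particle version of~\eqref{eq:sde} with drift $h$ alone. Drive its particles $q+1,\dots,q+n$ by the same Brownian motions as $a(t)$. The gaps $\gamma'_l=\eta_{q+l}-\eta_{q+l+1}$, $1\le l<n$, have drifts at most $H_l(\gamma')$, since the other particles contribute negative terms.

The noise cancels in $\gamma-\gamma'$, and
\[
\frac d{dt}(\gamma-\gamma')\ge H(\gamma)-H(\gamma')=A(t)(\gamma-\gamma'),
\]
where the matrix $A(t)$ is continuous in $t$ and has nonnegative off-diagonal entries. So $\gamma(0)\ge\gamma'(0)$ implies $\gamma(t)\ge\gamma'(t)$ for all $t$.

The process $\eta$ is the Doob transform by $\mathcal V$ of Brownian motion killed at the walls of the chamber. Let $\eta(0)\to0$. By the Karlin--McGregor formula, the law of $\eta(t)$ converges to the law with density proportional to
\begin{equation}\label{eq:source}
\prod_{l<m}(\eta_l-\eta_m)\sinh\frac{\eta_l-\eta_m}2\;\prod_{l=1}^pe^{-\eta_l^2/2t}
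\end{equation}
on the chamber. Thus $\gamma_i(t)$ stochastically dominates the gap $\eta_{q+i}-\eta_{q+i+1}$ under~\eqref{eq:source}, for every choice of $p$ and $q$.

\emph{Choice of $p$ and $q$.}
The law~\eqref{eq:source} is that of the eigenvalues of $t\operatorname{diag}(\varrho)+\sqrt t\,\mathsf G$, where $\varrho_l=(p+1)/2-l$ and $\mathsf G$ is a $p\times p$ GUE matrix with entries of variance one; see~\cite{Joh}. We have $\EE\|\mathsf G\|\le C\sqrt p$. By Weyl's eigenvalue inequality,
\[
\sum_{q=0}^{p-n}\EE(\eta_{q+i}-\eta_{q+i+1})\ge t(p-n+1)-C\sqrt{tp}.
\]
For large $p$, one of these gaps, say $\Gamma$, therefore has mean $M\ge t/2$. It remains to prove that $\EE\Gamma^{-2}\le C(1+M)/M^2$.

\emph{The negative moment.}
Let $\chi(s)=s(1-e^{-s})$. This function is increasing, $\chi(s)/s^2$ is decreasing, and $s^2/(1+s)\le\chi(s)\le s^2$. The density~\eqref{eq:source} divided by $\chi(\Gamma)$ is log-concave. By Pr\'ekopa's theorem, $\Gamma$ has density $\chi Q$ on $(0,\infty)$ with $Q$ log-concave.

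We claim that $Q(s)\le e^KQ(M/2)$ for all $s\le M/4$, with an absolute constant $K$. Suppose that this fails for some such $s$. Log-concavity then gives $Q\ge Q(M/2)$ on $[M/4,M/2]$, so that $Q(M/2)\chi(M/4)\le4/M$. It also gives $Q(My)\le Q(M/2)e^{-K(2y-1)}$ for $y\ge1/2$. For such $y$ we have $\chi(My)\le16y^2\chi(M/4)$. Consequently
\[
M=\EE\Gamma\le\frac{3M}4+64M\int_{3/4}^\infty y^3e^{-K(2y-1)}\,dy,
\]
which is false for large $K$. This proves the claim.

For $s\le M/4$, the claim and log-concavity give $Q\ge e^{-K}Q(s)$ on $[M/4,M/2]$. Hence $Q(s)\le4e^K/(M\chi(M/4))$, and
\[
\EE\Gamma^{-2}\le\frac{16}{M^2}+\int_0^{M/4}Q(s)\,ds\le\frac{16}{M^2}+\frac{e^K}{\chi(M/4)}\le\frac{C(1+M)}{M^2}.\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:double}.}
By~\eqref{eq:far} and Lemma~\ref{lem:gaps},
\[
\EE|D(a(\tau))|\le Cn(1+\tau)/\tau^2 .
\]
Letting $\tau\to\infty$ in~\eqref{eq:ito} and using $S\ge0$, we get $D(a)\ge0$.

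For the upper bound take $\tau=1$. The first term of~\eqref{eq:ito} is then at most $Cn$. We bound the second with Proposition~\ref{prop:S}, one $r$ at a time. For $t\le1/b_r$ we use $S_r\le b_r^2$. This covers all $t\le1$ when $r$ is odd.

Now let $r=2l$ and $1/b_r<t\le1$. At the point $a(t)$, Lemma~\ref{lem:gaps} gives
\[
\EE(1+\Lambda_i^2)\le\frac C{t^2},\qquad
\EE\Lambda_{l-M,l}^2+\EE\Lambda_{l+M+1,l}^2\le\frac C{t^2M}.
\]
Taking $M=\lceil(b_rt)^{2/3}\rceil$ in~\eqref{eq:Sr}, we find
\[
\EE S_r(a(t))\le\frac{CM}{t^2}+\frac{Cb_r}{t\sqrt M}\le Cb_r^{2/3}t^{-4/3}.
\]
For every $r$ it follows that
\[
\int_0^1\EE S_r(a(t))\,dt\le b_r+Cb_r^{2/3}\int_{1/b_r}^\infty t^{-4/3}\,dt\le Cb_r .
\]
Summing over $r$ and using~\eqref{eq:sumb} gives $D(a)\le C(n+\lambda_1)$. \qed

\section{The rate function and the limit shape}\label{sec:rate}

We first state the known leading-order asymptotics in our notation.

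\begin{prop}[Variational principle, \cite{CKP}]\label{prop:CKP}
Fix $n$, $k$ and a positive $X$. For each $m$, let $\lambda(m)$ be a partition in the $mn\times mk$ rectangle, and suppose that $\omega_{\lambda(m)}(mt)/m\to\omega(t)$ uniformly. Then
\[
\lim_{m\to\infty}m^{-2}\ln s_{\lambda(m)}(X^{[m]})=\Phi(\omega,X).
\]
\end{prop}

\begin{proof}
Given a tableau of shape $\lambda(m)$ with entries at most $mn$, record for each $s$ the profile of the boxes with entries at most $s$. Up to an affine change of coordinates, this is the height function of a lozenge tiling of a trapezoid. The three lozenge densities are $\rho_1,\rho_2,\rho_3$.

We use the variational principle of~\cite{CKP}, whose lozenge version is presented in~\cite[Lectures~5--8]{Gorin}. It states that $\Ent$ is concave and upper semicontinuous. It also states that the number of tilings whose rescaled height function is uniformly within $\varepsilon$ of an admissible $w$ is $\exp(m^2(\Ent(w)+o(1)))$, as $m\to\infty$ and then $\varepsilon\to0$.

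In terms of its rescaled height function $w$, the weight of a tableau is
\[
\exp\Bigl(m^2\sum_{i=1}^n\ln x_i\int\frac{w(i,t)-w(i-1,t)}2\,dt\Bigr).
\]
The coefficient of $m^2$ is the linear term of~\eqref{eq:Phi}, and it is continuous in the uniform norm. The height functions lie in a compact set, so Laplace's method gives the limit.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Put $\Phi_j=4^{-j}\ln s_{\lambda^{[2^j]}}(X^{[2^j]})$. The partition $\lambda^{[2^j]}$ has first part $2^j\lambda_1$, and there are $2^jn$ variables. Theorem~\ref{thm:double} therefore gives
\[
0\le\Phi_{j+1}-\Phi_j\le C\,2^{-j}(n+\lambda_1).
\]
The rescaled profile of $\lambda^{[m]}$ is exactly $\omega_\lambda$, so $\Phi_j\to\Phi(\omega_\lambda,X)$ by Proposition~\ref{prop:CKP}. Summing over $j\ge0$, we obtain
\begin{equation}\label{eq:schur}
0\le\Phi(\omega_\lambda,X)-\ln s_\lambda(X)\le C(n+\lambda_1).
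\end{equation}
Apply this to $(\lambda,X)$ and to $(\lambda',Y)$, noting that $\lambda_1\le k$ and $\lambda'_1\le n$. The double integral in~\eqref{eq:I} equals $\sum_{i,j}\ln(1+x_iy_j)$, so~\eqref{eq:main} follows.

For $\lambda=\emptyset$ every $\Phi_j$ vanishes, and the upper bound is an equality. The claim about $C$ is proved in the next example. \qed

\begin{ex}[Equal parameters]
Let all parameters equal $1$, and put $l_i=\lambda_i+n-i$. For $q\ge1$ define
\[
\psi(q)=\int_0^1\!\!\int_0^1\ln(q+s-s')\,ds\,ds' .
\]
The Weyl dimension formula for $\lambda^{[m]}$ and Proposition~\ref{prop:CKP} give
\[
\Phi(\omega_\lambda,X)=\sum_{i<j}\bigl(\psi(l_i-l_j)-\psi(j-i)\bigr).
\]
The same sum with $\ln$ in place of $\psi$ equals $\ln s_\lambda(X)$. The function
\[
\epsilon(q)=\ln q-\psi(q)=-\frac12\int_0^1\!\!\int_0^1\ln\Bigl(1-\frac{(s-s')^2}{q^2}\Bigr)ds\,ds'
\]
is decreasing, and $\epsilon(1)-\epsilon(2)=\frac92\ln3-7\ln2>0.09$.

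Take $k=n$ and the staircase $\lambda=\lambda'=(n-1,\dots,1,0)$, for which $l_i-l_j=2(j-i)$. Keeping only the terms with $j=i+1$, we get
\[
-I(\omega_\lambda|X,Y)-\ln\mu_{n,n}(\lambda|X,Y)=2\sum_{i<j}\bigl(\epsilon(j-i)-\epsilon(2j-2i)\bigr)\ge0.09\,(N-2).
\]
So an error of order $N$ does occur in~\eqref{eq:main}.
\end{ex}

\paragraph{Proof of Theorem~\ref{thm:rate}.}
A convex combination of admissible surfaces is admissible for the same combination of profiles. Since $\Ent$ is concave, $\Phi$ is concave in $\omega$ and $I$ is convex.

The rest is a bounded differences argument. Let $\lambda,\nu$ be partitions in the rectangle. Then $\|\omega_\lambda-\omega_\nu\|_\infty=2q$ for an integer $q$, and one diagram has $q$ more boxes than the other on some diagonal. Their set difference contains the $q\times q$ square spanned by these boxes. Hence for some $r$ the sums $\lambda_1+\dots+\lambda_r$ and $\nu_1+\dots+\nu_r$ differ by at least $q^2/2$.

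By Greene's theorem~\cite{Greene}, the sum of the first $r$ rows of the dual RSK shape is the largest number of ones covered by $r$ paths in the Bernoulli matrix. It changes by at most $1$ when one entry changes. For two independent matrices, the difference of these sums is thus a centered function of $2nk$ independent variables, each of which affects it by at most $1$. By McDiarmid's inequality~\cite{McD}, each of its tails at $y>0$ is at most $e^{-y^2/nk}$. Taking $y=q^2/2$ gives
\begin{equation}\label{eq:two}
\mu_{n,k}(\lambda|X,Y)\,\mu_{n,k}(\nu|X,Y)\le\exp\Bigl(-\frac{\|\omega_\lambda-\omega_\nu\|_\infty^4}{64nk}\Bigr).
\end{equation}

Every profile $\omega$ is the limit of the rescaled profiles of some partitions $\lambda(m)$ in the $mn\times mk$ rectangles. By Proposition~\ref{prop:CKP}, any such sequence satisfies
\[
m^{-2}\ln\mu_{mn,mk}\bigl(\lambda(m)\,\big|\,X^{[m]},Y^{[m]}\bigr)\to-I(\omega|X,Y).
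\]
So $I\ge0$, and~\eqref{eq:two} yields
\[
I(\omega|X,Y)+I(\tilde\omega|X,Y)\ge\frac{\|\omega-\tilde\omega\|_\infty^4}{64nk}
\]
for any two profiles.

A most probable partition in the $mn\times mk$ rectangle has probability at least $2^{-mN}$. By compactness, the rescaled profiles of these partitions have a limit point $\Omega_{X,Y}$, and $I$ vanishes there. Taking $\tilde\omega=\Omega_{X,Y}$ proves the stated bound, and with it the uniqueness of the zero. \qed

\paragraph{Proof of Corollary~\ref{cor:main}.}
For part~1, apply the lower bound in~\eqref{eq:main} to a minimizer, and sum the upper bound over the at most $2^N$ elements of $\mathcal A$. The concentration estimate then follows from Theorem~\ref{thm:rate} and $nk\le N^2/4$.

For part~2, note that
\[
\int_0^n\bigl|\ln x_{\lceil s\rceil}-\ln f(s/n)\bigr|\,ds\le V,
\]
and likewise for $Y$. Every admissible surface satisfies $0\le\int\rho_2\,dt\le N$ for almost every $s$. So replacing $X,Y$ by $f(\cdot/n),g(\cdot/k)$ changes each $\Phi$ in~\eqref{eq:I} by at most $NV$. It changes the double integral by at most $NV$ as well. Finally, rescaling all variables by $n$ gives
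\[
I\bigl(\omega_\nu\,\big|\,f(\cdot/n),g(\cdot/k)\bigr)=n^2I\bigl(\bar\omega_\nu\,\big|\,f,g(\cdot/c)\bigr).
\]
The claim now follows from Theorem~\ref{thm:main}. \qed

\end{document}
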